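# When Is the Resubstitution Error Estimate Asymptotically Normal for Statistically Equivalent Blocks?

Claude

*Autonomous unpublished manuscript*

**Summary:** We consider the partitioning classification rule on the line whose cells contain $k_n$ sample points each, where $k_n\to\infty$ and $k_n/n\to0$. The feature is uniformly distributed, the two a posteriori probabilities differ almost surely, and the Bayes error is positive. We give a necessary and sufficient condition for the resubstitution estimate to be asymptotically normal, with some centering and norming, for all a posteriori probabilities with a given concave modulus of continuity. Hölder continuity of order $\beta$ suffices for all such $k_n$ if and only if $\beta\ge(\sqrt{17}-1)/4$. Continuity alone suffices if and only if $k_n=O(n^{1/4})$. Beyond either threshold there are examples in which every probability law is a subsequential limit.

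**Key Words:** error estimation, central limit theorem, data-dependent partition, statistically equivalent blocks

## 1. Introduction

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\ldots$ be i.i.d., where $X$ is real with a continuous distribution function and $Y\in\{0,1\}$. The estimate below depends on the $X_i$ only through their ranks. We therefore take $X$ uniform on $[0,1]$, so smoothness is measured on the quantile scale. Put
$$Z_i=1-2Y_i,\qquad D(x)=\mathbf E\{Z_1\mid X_1=x\}.$$
The Bayes error is $L^*=(1-\mathbf E|D(X)|)/2$.

Throughout, $k=k_n$ is an integer with $k\to\infty$ and $m=n/k\to\infty$. Let $M=\lfloor m\rfloor$, let $U_0=0$, and let $U_j$ be the $jk$-th smallest of $X_1,\ldots,X_n$. The *statistically equivalent blocks* are the cells $A_j=(U_{j-1},U_j]$, $j\le M$, and the remainder $A_{M+1}=(U_M,1]$. The partitioning rule takes a majority vote in each cell. Its resubstitution estimate, the proportion of training points it misclassifies, is
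$$\hat L_n=\frac12\Big(1-\frac Sn\Big),\qquad S=\sum_{j=1}^{M+1}|T_j|,\qquad T_j=\sum_{X_i\in A_j}Z_i. \tag{1}$$

We call $\hat L_n$ *asymptotically normal* if $(\hat L_n-C_n)/\sigma_n\xrightarrow{\mathcal D}N(0,1)$ for some numbers $C_n$ and $\sigma_n>0$. A *limit law* is a weak limit of such normalized variables along a subsequence.

## 2. Asymptotic Normality

Györfi and Horváth (1998) showed that the resubstitution estimate is asymptotically normal for nonrandom rectangular partitions, under conditions on the shape and size of the cells. In our notation the main size condition is $m^2/n\to0$. They assume a density and $\mathbf P\{D(X)=0\}=0$, but no smoothness of $D$. Horváth (1999) treated the deleted estimate, and Sun et al. (2024) a binned calibration error, also with nonrandom cells.

One may expect the theorem to extend to statistically equivalent blocks (Anderson (1966)). The rule remains consistent (Lugosi and Nobel (1996); Devroye, Györfi and Lugosi (1996), Ch. 21). A fixed number of data-dependent cells does not change the limit of the chi-square statistic (Pollard (1979)). The closest results for a growing number of blocks are those of Hsing and Carroll (1992) and Zhu and Ng (1995), who give sufficient conditions for the root-$n$ normality of a quadratic block statistic. We determine exactly how far the extension goes.

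Let $\omega\not\equiv0$ be continuous, concave and nondecreasing on $[0,\infty)$, with $\omega(0)=0$. A function *has modulus* $\omega$ if $|D(x)-D(x')|\le\omega(|x-x'|)$ for all $x,x'$. Let $\mathcal D_\omega$ be the class of $D:[0,1]\to[-1,1]$ with modulus $\omega$, $\mathbf P\{D(X)=0\}=0$ and $L^*>0$. Put
$$a=\omega(1/m),\qquad b=\min(1,a\sqrt k),$$
$$\kappa_n'=\begin{cases}mb\,\omega(n^{-1/2})&\text{if }k\ge m,\\ k^2ab/\sqrt n&\text{if }k<m,\end{cases}\qquad\quad \kappa_n''=m^{3/2}a^2I_{\{k\ge m\}}.$$

**Theorem 1** *Assume that*
$$\sup_n\,(\kappa_n'+\kappa_n'')<\infty \tag{2}$$
*and that*
$$\kappa_n'\to0\ \text{ along every subsequence on which }k/m\to0. \tag{3}$$
*Then $\hat L_n$ is asymptotically normal for every $D\in\mathcal D_\omega$. If $mab=O(1)$, as happens for linear $\omega$, one can take $\sigma_n^2=L^*(1-L^*)/n$.*

**Theorem 2** *If (2) or (3) fails, there is a $D\in\mathcal D_\omega$, not depending on $n$, for which $\hat L_n$ is not asymptotically normal. If $\kappa_n'$ is unbounded, $D$ can be chosen so that every probability law on the line is a limit law of $\hat L_n$.*

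**Corollary 1** *Let $\omega(t)=t^\beta$, $0<\beta\le1$. Then $\hat L_n$ is asymptotically normal for all $D\in\mathcal D_\omega$ and all sequences with $k\to\infty$, $k/n\to0$ if and only if*
$$\beta\ge\beta_0=\frac{\sqrt{17}-1}{4}=0.7807\ldots$$
*For $\beta<\beta_0$, some sequence $k_n$ and some $D\in\mathcal D_\omega$ give every law as a limit law.*

*Proof.* If $\beta>3/4$, then $m^{3/2}a^2\to0$. This quantity bounds $\kappa_n''$, and also $\kappa_n'$ when $k<m$. For $k\ge m$ and $\beta>1/2$,
$$\kappa_n'=n^{-\beta/2}\min\big(m,\ n^{1/2}m^{1/2-\beta}\big)\le n^{1/(2\beta+1)-\beta/2},$$
and this order is attained for $k\asymp n^{2\beta/(2\beta+1)}$. The exponent is nonpositive exactly when $2\beta^2+\beta\ge2$. For $\beta\le1/2$, the choice $k=\lceil\sqrt n\rceil$ gives $\kappa_n'\to\infty$. □

**Corollary 2** *The estimate is asymptotically normal for all continuous $D$ with $\mathbf P\{D(X)=0\}=0$ and $L^*>0$ if and only if $k=O(n^{1/4})$. Otherwise some such $D$ gives every law as a limit law.*

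*Proof.* Every continuous $D$ has a concave modulus, and $k=O(n^{1/4})$ gives $\kappa_n'+\kappa_n''=O(a)\to0$. Otherwise $\min(m,k^2/\sqrt n)$ is unbounded. For $\omega\le1$ we have $\kappa_n'\ge\min(m,k^2/\sqrt n)\,\omega(1/n)^2$, which is unbounded if $\omega$ vanishes slowly enough at $0$. □

**Remark 1.** For $\beta<3/4$ there is a counterexample for *every* sequence with $m^2/n\to0$. For $3/4\le\beta<\beta_0$ and $m\asymp n^\mu$, $0<\mu<1$, there is one exactly when
$$\beta/2<\mu<(1-\beta)/(2\beta-1).$$
This range contains the usual bias–variance choice $\mu=1/(2\beta+1)$.

**Remark 2.** The variance $L^*/2$ printed in Györfi and Horváth (1998) should read $L^*(1-L^*)$, because $\gamma_0$ should be squared in their Proposition 1. For example, if $D\equiv1/2$, the cells are equal and $m^2/n\to0$, then $n\hat L_n=\sum_iY_i$ with probability tending to one.

## 3. Proof of Theorem 1

The cell boundaries move together, by about $n^{-1/2}$, and the effects on different cells can add up. If $k\gg m$, the displacement is shorter than a cell and we linearize in it. If $k\ll m$, we follow its remainder modulo the cell size, which gives a Markov chain.

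Write $h=1/m$, and let $F_n$ be the empirical distribution function of the $X_i$. The positive constants $c,C$ do not depend on $n$, while "const" is a nonrandom number that may. We use three standard facts.

- The variables $m|A_j|$ have bounded moments of every order.
- $\Delta=\max_{j\le M}|U_j-jh|=O_P(n^{-1/2})$.
- Given $U=(U_1,\ldots,U_M)$, the contents of the cells are independent, and $A_j$, $j\le M$, contains $U_j$ and $k-1$ i.i.d. uniform points. Gupta and Ramdas (2021) use this fact for binning.

Let $\Phi(y_1,\ldots,y_l)=\mathbf E|\zeta_1+\cdots+\zeta_l|$, where the $\zeta_i$ are independent signs with means $y_i$. With $k$ arguments, define
$$G(y)=\frac{\Phi(y,\ldots,y)}k,\qquad \Psi(y_1,\ldots,y_k)=\Phi(y_1,\ldots,y_k)-\sum_{i=1}^kG(y_i),$$
$$g=G',\qquad B(x,y)=G(x)-G(y)-g(y)(x-y).$$
For an interval $I$, with osc denoting supremum minus infimum, put
$$\eta(I)=\operatorname{osc}_I(D)\operatorname{osc}_I(g\circ D),\qquad \varepsilon(I)=\min\{1,\ k\exp(-k\inf\nolimits_ID^2/8)\}.$$

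Let $\Psi_j$ be the value of $\Psi$ at $(D(X_i):X_i\in A_j)$, and let $s=\operatorname{sgn}D$. The lemmas at the end of this section bound these quantities and show that
$$S=W+\text{const}+o_P(\sqrt n),\qquad W=\sum_{i=1}^ns(X_i)Z_i+\sum_{j=1}^M\Psi_j. \tag{4}$$
We also need a special case of an extension of the theorem of Dobrushin (1956).

**Proposition 1** *(Arlotto and Steele (2016), Theorem 1) For each $n$ let $\chi_1,\ldots,\chi_{R+2}$, $R=R_n\to\infty$, be a possibly nonhomogeneous Markov chain on a Borel space. Assume that at each step the transition laws from any two states have total variation distance at most $1/2$. Let $\Sigma_n=\sum_{r\le R}f_{nr}(\chi_r,\chi_{r+1},\chi_{r+2})$. If $\max_r\|f_{nr}\|_\infty^2=o(\operatorname{Var}\Sigma_n)$, then $(\Sigma_n-\mathbf E\Sigma_n)/\sqrt{\operatorname{Var}\Sigma_n}\xrightarrow{\mathcal D}N(0,1)$.*

*Proof of Theorem 1.* Let $d_n$ be the infimum, over all centerings and normings of $S$, of the Lévy distance from $N(0,1)$. We must show that $d_n\to0$, so we may pass to subsequences and assume that $k/m$ converges in $[0,\infty]$. If the limit is finite and positive, (2) gives $mab=O(1)$. Three cases therefore suffice. Note that $c_0=\mathbf E(1-D(X)^2)>0$.

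**Case 1: $mab=O(1)$.** The Efron–Stein inequality gives $\operatorname{Var}F\le\sum_i\mathbf E(F-F^{(i)})^2$, where $F^{(i)}$ is the statistic $F$ recomputed after moving $X_i$ to $0$. This move exchanges at most one point of each block, and the two points exchanged in block $j$ lie in the closure of $A_j$. By Lemma 1 and Hölder's inequality,
$$\operatorname{Var}\sum_j\Psi_j\le n\Big(\sum_j\|\eta(A_j)\|_2\Big)^2\le Cn\Big(ab\sum_j\|\varepsilon(A_j)\|_4\Big)^2=o(n).$$
Hence
$$S=\sum_is(X_i)Z_i+\text{const}+o_P(\sqrt n). \tag{5}$$
The summands are i.i.d. signs with mean $1-2L^*$. This proves normality with the stated $\sigma_n$.

**Case 2: $k/m\to\infty$.** We may work on the event $\Delta\le h/4$. Put $I_j=[(j-2)h,(j+1)h]\cap[0,1]$ and $\varepsilon_j=\varepsilon(I_j)$. With a bar denoting the average over $[u,v]$, let
$$H(u,v)=G(\bar D)-\overline{G\circ D}.$$
Since $\Phi$ is affine in each argument, $kH(u,v)$ is the mean of $\Psi$ for $k$ i.i.d. uniform points in $[u,v]$. By Lemma 1,
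$$|\mathbf E(\Psi_j\mid U)-kH(U_{j-1},U_j)|\le Ca,\qquad \operatorname{Var}(\Psi_j\mid U)\le Cka^2.$$
As $m\le\sqrt n$ and $a\to0$, we get $\sum_j\Psi_j=k\sum_jH(U_{j-1},U_j)+o_P(\sqrt n)$.

Differentiation gives
$$\partial_uH=\frac{B(D(u),\bar D)+H}{v-u},\qquad \partial_vH=-\frac{B(D(v),\bar D)+H}{v-u}.$$
On the segment from $((j-1)h,jh)$ to $(U_{j-1},U_j)$ we have $[u,v]\subset I_j$ and $v-u\ge h/2$. There, and for $x,y\in D(I_j)$, Lemma 1 yields
$$|B|+|H|\le Cab\,\varepsilon_j,\quad |\nabla\bar D|\le Cma,\quad |\partial_xB|\le Cb\,\varepsilon_j,\quad |\partial_yB|\le Ca\sqrt k\,\varepsilon_j.$$
Thus $|\nabla H|\le Cma$. Using $b\le a\sqrt k$, we also see that $\nabla H$ varies along the segment by at most
$$Cm\,\varepsilon_j\big(b\,\omega(\Delta)+a^2\sqrt k\,m\Delta\big).$$
Consequently
$$k\sum_jH(U_{j-1},U_j)=\text{const}+\sum_j\gamma_j(U_j-jh)+\rho_n,$$
where the $\gamma_j$ are nonrandom, $|\gamma_j|\le Cna$, and
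$$|\rho_n|\le Cn\Delta\big(b\,\omega(\Delta)+a^2\sqrt k\,m\Delta\big)\sum_j\varepsilon_j=o_P\big(\sqrt n\,(\kappa_n'+\kappa_n'')\big).$$
Here we used $\sum_j\varepsilon_j=o(m)$ and $\omega(\Delta)\le(1+\sqrt n\Delta)\,\omega(n^{-1/2})$.

By Kiefer (1970),
$$\max_j|U_j-jh+F_n(jh)-jh|=O_P(n^{-3/4}\log n).$$
Boundedness of $\kappa_n''$ gives $\sum_j|\gamma_j|\le Cnm^{1/4}\le Cn^{9/8}$. Therefore
$$S=\sum_i\big(s(X_i)Z_i+f_n(X_i)\big)+\text{const}+o_P(\sqrt n),\qquad f_n(x)=-\frac1n\sum_j\gamma_jI_{\{x\le jh\}}.$$
The summands are i.i.d., are bounded by $Cn^{1/8}$, and have variance at least $c_0$. Lindeberg's theorem applies.

**Case 3: $k/m\to0$.** Put $\bar\eta=ab$ if $k\ge\log^2n$, and $\bar\eta=1$ otherwise. By (3), $k^2\bar\eta=o(\sqrt n)$. Fix an integer $K\ge2/c_0$, and choose $\nu=\nu_n\ge\log^2n$ such that $n/(K\nu)$ is an integer and
$$\nu/k^2\to\infty,\qquad \nu=o(n),\qquad \nu\bar\eta=o(\sqrt n).$$
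Divide $[0,1]$ into $K$ equal *sections*, and divide these into *pieces* of length $\nu/n$. A *window* is a set of $k$ consecutive sample points.

By Chernoff's bound and Lemma 1, outside an event of probability $O(n^{-10})$ each piece contains between $\nu/2$ and $2\nu$ points, and $|\Psi|\le Ck\bar\eta$ for every window. The same holds for a Poisson sample of mean size $n$. Disjoint windows meeting a given piece then contribute $O(\nu\bar\eta)=o(\sqrt n)$ in all.

*(a) Randomizing the blocks.* Let $\theta_1,\ldots,\theta_K$ be independent, uniform modulo $k$, and independent of the data. Select the windows inside section $l$ whose first point has rank congruent to $\theta_l$ in that section. Let $W_l$ be the sum of $\Psi$ over these windows, plus the sum of $s(X_i)Z_i$ over the section. We claim that, under a suitable coupling, $W=\sum_lW_l+o_P(\sqrt n)$.

Call the first piece of each section, and the last piece of $[0,1]$, *buffers*. Delete all terms involving buffer points. This changes both statistics by the same constant plus $o_P(\sqrt n)$. What remains of each is the same function of the other observations and of $K$ offsets modulo $k$, counted from the right ends of the first $K$ buffers. For $\sum_lW_l$ the offsets are uniform and independent of the data. For $W$ they are, up to sign and known shifts, the partial sums of the buffer counts.

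Given the other observations, the $K+1$ buffer counts are symmetric multinomial, with at least $\nu$ trials with high probability. The Fourier coefficient of the first $K$ counts modulo $k$, at $x\in\mathbb Z^K$ with $|x_l|\le k/2$, then has modulus at most
$$\Big|\frac{1+\sum_le^{2\pi ix_l/k}}{K+1}\Big|^{\nu}\le e^{-c\nu|x|^2/k^2},$$
with $c$ depending on $K$. The sum over $x\ne0$ tends to $0$. So these counts are asymptotically uniform in total variation, which proves the claim.

*(b) The Poisson sample.* Let $\tilde{\mathbf E}$, $\widetilde{\operatorname{Var}}$ and $\widetilde{\operatorname{Cov}}$ refer to the Poisson sample, and let $N_l$ count the points in section $l$. The pairs $(W_l,N_l)$ are now independent, and
$$\sigma^2=\sum_l\widetilde{\operatorname{Var}}\,W_l\ge c_0n.$$

Within a section, the offsets at the ends of successive pieces form a random walk modulo $k$. Its steps are, up to sign, Poisson$(\nu)$ variables modulo $k$, which are asymptotically uniform by the same Fourier argument. The contents of a piece can be generated from its two end offsets and an independent uniform variable. Appending these variables to the offsets gives a chain as in Proposition 1. Outside the exceptional event a window meets at most two pieces, so $W_l$ and $N_l$ are sums of functions of three consecutive states.

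Truncate the $\Psi$-part of each summand at $C\nu\bar\eta$, and its centered linear part at $\sqrt n(\nu/n)^{1/8}$. The linear parts are independent and have fourth moments $O(\nu^2)$, so the total error has variance $o(n)$. Proposition 1 and the Cramér–Wold device show that, along a subsequence, the vectors
$$\big((W_l-\tilde{\mathbf E}W_l)/\sigma,\ (N_l-n/K)/\sqrt n\big)$$
converge, with their covariances, to possibly degenerate Gaussian vectors.

*(c) Return to sample size $n$.* As in Beirlant and Mason (1995), we leave out part of the space. Choose $l$ with $\widetilde{\operatorname{Var}}\,W_l\le\sigma^2/K$, and let $W'$ and $N'$ be the sums over the other sections. On section $l$, the density of the original sample with respect to the Poisson sample is at most $2$ for large $n$. Hence
$$\mathbf E(W_l-\tilde{\mathbf E}W_l)^2\le2\sigma^2/K. \tag{6}$$
On the other sections the density is, uniformly,
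$$\frac{\mathbf P\{\mathrm{Poisson}(n/K)=n-N'\mid N'\}}{\mathbf P\{\mathrm{Poisson}(n)=n\}}=\sqrt K\exp\Big(-\frac{K(N'-\tilde{\mathbf E}N')^2}{2n}\Big)+o(1).$$
Weighting the Gaussian limit by this bounded density shows that, for the original sample, $(W'-\tilde{\mathbf E}W')/\sigma\xrightarrow{\mathcal D}N(0,v)$, where
$$v=\lim\sigma^{-2}\big(\widetilde{\operatorname{Var}}\,W'-\widetilde{\operatorname{Cov}}(W',N')^2/n\big).$$

We bound $v$ from below independently of $K$. The expression in parentheses is at least $\tilde{\mathbf E}\,\widetilde{\operatorname{Var}}(W'\mid N')$, to which the labels alone contribute at least $n(c_0-1/K)\ge c_0n/2$.

For a second bound, average $W'$ over the $\theta$'s. Its $\Psi$-part becomes $1/k$ times the sum over all windows in the retained sections. Inserting a point exchanges one member in at most $k-1$ windows and creates at most one new window. An exchange alters $\Psi$ by at most $4$, and $|\Psi|\le k$, so the averaged $W'$ changes by at most $6$. The Poisson add-one-point formula gives $|\widetilde{\operatorname{Cov}}(W',N')|\le6n$.

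With $u=\lim n/\sigma^2$ along a further subsequence,
$$v\ge\max(c_0u/2,\ 1/2-36u)\ge c_0/288.$$
By (4), (a) and (6), $\limsup d_n$ is bounded by a quantity that tends to $0$ as $K\to\infty$. □

**Lemma 1** *Let $k\ge6$.*

*(i) We have $g'(y)=c_k(1-y^2)^{\lfloor k/2\rfloor-1}$ with $c_k\asymp\sqrt k$. For $0<\alpha\le1$ and $|y|\le1$,*
$$g(\alpha)\asymp\min(1,\alpha\sqrt k),\qquad 0\le B(y,\alpha)\le g(\alpha)(y-\alpha)^2/\alpha.$$

*(ii) Let $D$ have modulus $\omega$, and let $I$ be a closed interval. For arguments in $D(I)$, changing one argument alters $\Psi$ by at most $\eta(I)$, and $|\Psi|\le k\eta(I)$. Moreover,*
$$\operatorname{osc}_ID\le a(1+m|I|),\quad \operatorname{osc}_I(g\circ D)\le Cb(1+m|I|)\,\varepsilon(I),\quad \sup_{D(I)}g'\le C\sqrt k\,\varepsilon(I).$$

*(iii) For $D\in\mathcal D_\omega$, both $\sum_{j\le M}\|\varepsilon(A_j)\|_4$ and $\sum_{j\le M}\varepsilon(I_j)$ are $o(m)$.*

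*Proof.* We have $\partial_i\Phi=\mathbf E\operatorname{sgn}\sum_{l\ne i}\zeta_l$. This is nondecreasing in each argument, and equals $g(y)$ when all arguments equal $y$. If $T$ is a sum of $k-2$ independent signs of mean $y$, a second differentiation gives
$$g'(y)=(k-1)\big(\mathbf P\{T=0\}+\tfrac12\mathbf P\{|T|=1\}\big).$$
The formula for $g'$ and the order of $g$ follow by Stirling's formula. Since $g$ is odd, and concave on $[0,1]$, we have $|g(y)-g(\alpha)|\le2g(\alpha)|y-\alpha|/\alpha$. Integration completes (i).

In (ii), both $\partial_i\Phi$ and $g(y_i)$ lie in $g(D(I))$, and $\Psi$ vanishes on the diagonal. This proves the first two claims. The others follow from the concavity of $\omega$ and from $g'(y)\le C\sqrt k\,e^{-ky^2/4}$.

If $0<x<1$, $D(x)\ne0$ and $j=\lceil mx\rceil$, then $\varepsilon(I_j)\to0$, and $\varepsilon(A_j)\to0$ in probability. Dominated convergence in $x$ gives (iii). □

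**Lemma 2** *Relation (4) holds for $D\in\mathcal D_\omega$. Also, $\operatorname{Var}S=O(n)$ for every Lipschitz $D$, whatever its zero set.*

*Proof.* Let $\mathbf X=(X_1,\ldots,X_n)$ and $R=S-\sum_is(X_i)Z_i$. Given $\mathbf X$, the cells contribute independently to $R$, each with variance at most $4k$. If $|D|\ge\delta>0$ on a full cell, its contribution is at most $2k$, and by Hoeffding's inequality it vanishes except with probability $e^{-k\delta^2/2}$. Thus
$$\mathbf E\operatorname{Var}(R\mid\mathbf X)\le4k+4k\sum_{j\le M}\mathbf E\,\varepsilon(A_j)=o(n).$$
Next,
$$\mathbf E(R\mid\mathbf X)=\sum_{j\le M}\Psi_j+\sum_{i=1}^n\big(G(D(X_i))-|D(X_i)|\big)+R',$$
where $R'$ is $\Phi-\sum G$ evaluated on the last cell. The middle sum has variance at most $n/k$, because $0\le G(y)-|y|\le k^{-1/2}$. Moving one point to $0$, as in Case 1, gives $\operatorname{Var}R'\le4n\,\mathbf E\,\omega(1-U_M)^2=o(n)$. This proves (4).

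The same move changes $\mathbf E(S\mid\mathbf X)$ by at most $\sum_j\operatorname{osc}_{A_j}D$, which is bounded for Lipschitz $D$. Since $\operatorname{Var}(S\mid\mathbf X)\le n$, the second claim follows. □

## 4. Proof of Theorem 2

We add to $D$ a small wave whose sign alternates from cell to cell. The absolute values in (1) remove the alternation, so the cells react in the same way to a common displacement of their boundaries. Baire's theorem then gives a single $D$ that works for infinitely many $n$. The conclusion is analogous to the universal laws of Doeblin (1940).

**Reduction to one sample size.** Let $\mathcal H$ be the set of $D:[0,1]\to[-1,1]$ with modulus $\omega$ and $D(1/2)=0$. It is complete in the supremum norm.

The functions with $\mathbf P\{D(X)=0\}=0$ form a $G_\delta$ in $\mathcal H$, since this probability is upper semicontinuous in $D$. They are dense: for $D\in\mathcal H$ and small $c$, the functions $(1-u)D(x)+uc(x-1/2)$, $0<u<1$, lie in $\mathcal H$, and their zero sets meet pairwise only at $1/2$. Thus $\mathcal H\cap\mathcal D_\omega$ is residual.

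Call $D_0$ a *base function* if it is Lipschitz and, for some $\delta\in(0,1/4)$, has modulus $(1-\delta)\omega$, is bounded by $1-\delta$, and vanishes on $[1/2-\delta,1/2+\delta]$. Base functions are dense in $\mathcal H$. To see this, extend $D$ by constants, smooth it by convolution, apply $y\mapsto\operatorname{sgn}(y)(|y|-u)^+$ with small $u$, and multiply by $1-\delta$.

Let $\mathcal Q$ be a compact set of laws. Let $\mathcal G_\tau$ consist of the $D\in\mathcal H$ for which, for some $n>1/\tau$, some centering and norming of $S$ has Lévy distance less than $\tau$ from $\mathcal Q$. This set is open. Call $\mathcal Q$ *attainable* if every base function lies in the closure of every $\mathcal G_\tau$. In that case, by Baire's theorem, $S$ has a limit law in $\mathcal Q$ for a residual set of $D$.

By the convergence of types theorem, the first assertion of Theorem 2 follows once we find an attainable set of nondegenerate, nonnormal laws. The second follows if every single law is attainable, by intersecting the residual sets for a countable dense family of laws.

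**The perturbation.** Fix a base function $D_0$ and $t\in(0,1)$. We work along a subsequence on which $k/m$ converges in $[0,\infty]$. Put
$$\ell=\min(h,n^{-1/2}),\quad q=\lfloor t\min(k,m)\rfloor,\quad x_0=(\lceil m/2\rceil+\tfrac12)h,\quad J=[x_0,x_0+qh].$$
Note that $q\le\sqrt{qk}\le n\ell\le\sqrt n$. We require $J\subset[1/2,1/2+\delta/2]$. This holds for large $n$ if $t<\delta/2$, and for any $t$ if $k/m\to0$.

Let $\varphi=\varphi_n$ be smooth with $\varphi(x+h)=-\varphi(x)$, and set
$$w(x)=-\frac h2\,\varphi'(x)\min\{1,\ m\operatorname{dist}(x,J^c)\}.$$
Our choices will give $w$ modulus $\omega/2$ and $\|w\|_\infty\to0$. The supports of $w$ and $D_0$ are at least $\delta/2$ apart. So for large $n$ the function $D_0+w$ has modulus $(1-\delta/2)\omega$, is bounded by $1-\delta/2$, and lies in $\mathcal H$.

Let $S$ and $S^0$ correspond to $D_0+w$ and $D_0$, with the same $X_i$ and the same labels outside $J$. Let $\bar w_j$ be the average of $w$ over $A_j$. There are $q+O_P(1)$ cells meeting $J$, and with high probability $D_0$ vanishes on them. Given $U$, their contributions to $S-S^0$ are independent, with means $k(G(\bar w_j)-G(0))+O(1)$ and variances at most $4k$. Hence
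$$S=S^0+V_n+O_P(n\ell),\qquad V_n=k\sum_{j\le M}\big(G(\bar w_j)-G(0)\big). \tag{7}$$
By Lemma 2, $S^0=\text{const}+O_P(\sqrt n)$.

Call a cell *inner* if it lies in $[x_0+h,x_0+(q-1)h]$. For any nonrandom $y\in[-1,1]$,
$$V_n=\text{const}+k\sum_{\rm inner}\big(G(\bar w_j)-G(y)\big)+O_P(n\ell). \tag{8}$$
Indeed, if $k=O(m)$, there are $q+O_P(1)$ inner cells, and any one cell contributes $O(k)=O(n\ell)$. If $k/m\to\infty$, then on $\{\Delta\le h/4\}$ the inner cells and the four other cells meeting $J$ have nonrandom indices. Each of those four contributes a constant plus $O(n\Delta)$.

Put $e(x)=x-F_n(x)$ and $r_j=m|A_j|-1$. Since $U_j=jh+e(U_j)$, integration of $w$ over an inner cell gives
$$(1+r_j)\,\bar w_j=(-1)^{j-1}\,\frac{\varphi(e(U_{j-1}))+\varphi(e(U_j))}2. \tag{9}$$
Let $\Omega=\sup_{x\in J}|e(x)-e(x_0)|$. Then
$$\mathbf E\,\Omega\le C\sqrt t\,\ell,\qquad k\Big|\sum_{\rm inner}r_j\Big|\le2n\Omega,\qquad k\sum_{\rm inner}r_j^2=O_P(q). \tag{10}$$
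The first bound is the maximal inequality for the empirical process on an interval of length $qh$. The second holds because the sum telescopes. For the third, condition on $F_n(x_0)$. The cells to the right of $x_0$ then have scaled beta lengths, with mean $h(1+O_P(n^{-1/2}))$ and variance $O_P(h^2/k)$, and with high probability the inner cells are among the first $2q$ of them.

If (2) or (3) fails, one of the following cases occurs along a subsequence.

**Case A: $\kappa_n'\to\infty$.** Reduce $e(x_0)$ modulo $h$ to $[-h/2,h/2)$, divide by $\ell$, and call the result $\xi_n$. Let $\Lambda=\lim h/(2\ell)\in[1/2,\infty]$. Then $\xi_n$ converges in law to a variable $\xi$ with a continuous distribution on $(-\Lambda,\Lambda)$. If $\lim k/m>0$, it is normal or wrapped normal by the central limit theorem. If $k/m\to0$, it is uniform, because each fixed nonzero Fourier coefficient of $nF_n(x_0)/k$ modulo $1$ tends to $0$.

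Given a law $Q$ and $\tau>0$, choose $\Lambda'<\Lambda$ and a smooth $\psi$ supported in $(-\Lambda',\Lambda')$ such that $\mathbf P\{|\xi|<\Lambda'\}>1-\tau$ and the law of $\psi(\xi)$ is within $\tau$ of $Q$. Choose a fixed smooth $p$ with $p(y+1)=-p(y)$ and, for large $n$, $p(y)=1$ for $|y|\le\Lambda'\ell/h$. Set
$$\varphi(x)=\alpha\,p(x/h)+\alpha'\sum_{i\in\mathbb Z}(-1)^i\psi\Big(\frac{x-ih}{\ell}\Big),\qquad \alpha=ca,\quad \alpha'=ct\,\omega(\ell)\,\ell/h.$$
By concavity, a function bounded by $\omega(u)$ with Lipschitz constant $\omega(u)/u$ has modulus $2\omega$. Applying this with $u=h$ and $u=\ell$ shows that $w$ has modulus $\omega/2$ if $c$ is small, depending only on $p$ and $\psi$. Also $\|w\|_\infty\le C\alpha$ and $\alpha'\le t\alpha$.

By (10), the event $\{|\xi_n|+\Omega/\ell<\Lambda'\}$ has probability above $1-\tau$ for small $t$ and large $n$. On this event, (9) shows that $z_j=|\bar w_j|$ satisfies
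$$(1+r_j)z_j=\alpha+\alpha'\psi_j,\qquad |\psi_j|\le C,\qquad |\psi_j-\psi(\xi_n)|\le C\Omega/\ell.$$
It follows that $(z_j-\alpha)^2\le C(\alpha'^2+\alpha^2r_j^2)$ and
$$z_j-\alpha=\alpha'\psi_j-\alpha r_j-r_j(z_j-\alpha).$$
Since $G$ is even, Lemma 1(i) gives
$$G(\bar w_j)-G(\alpha)=g(\alpha)\big[\alpha'\psi_j-\alpha r_j+O(t\alpha'+\alpha r_j^2)\big].$$
Put $\sigma=qk\,g(\alpha)\alpha'$. Summing and using (8) and (10), we obtain on this event
$$V_n=\text{const}+\sigma\big[\psi(\xi_n)+O(t+\Omega/\ell)+o_P(1)\big]+O_P(n\ell), \tag{11}$$
where the constant in $O(t+\Omega/\ell)$ does not depend on $t$.

For fixed $t$ we have $\sigma\asymp\sqrt n\,\kappa_n'$, so $\sigma/\sqrt n\to\infty$. Take $t$ small and then $n$ large. By (7), the law of $(S-\text{const})/\sigma$ is within $4\tau$ of $Q$. Thus every law is attainable.

**Case B: $\kappa_n'$ is bounded and $\kappa_n''\to\infty$.** Here $k/m\to\infty$. Otherwise $mab=\min(ma,m\sqrt k\,a^2)$ would be bounded, and so would $\kappa_n''$. Take
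$$\varphi(x)=\alpha\sin(\pi x/h),\qquad \alpha=\min(ca,m^{-2/3}),$$
with $c$ small. Now $\sup|e|=o_P(h)$ and $\max_j|r_j|=o_P(1)$. By (9), uniformly over the inner cells,
$$|\bar w_j|=\pi\alpha mn^{-1/2}\big(|\xi_n|+O(\Omega/\ell)+o_P(1)\big),$$
where $\xi_n=\sqrt n\,e(x_0)\xrightarrow{\mathcal D}\xi\sim N(0,1/4)$.

In particular $\sqrt k\,|\bar w_j|=O_P(\alpha\sqrt m)=o_P(1)$, so Lemma 1(i) gives $G(\bar w_j)-G(0)=(1+o_P(1))\,c_k\bar w_j^2/2$. Put
$$\sigma=\frac{\pi^2qk\,c_k\,\alpha^2m^2}{2n}\asymp\sqrt n\,m^{3/2}\alpha^2.$$
Then $\sigma/\sqrt n\to\infty$. By (7), (8) and (10), for small $t$ and large $n$ the law of $(S-\text{const})/\sigma$ is arbitrarily close to that of $\xi^2$. This nonnormal law is therefore attainable.

**Case C: $k/m\to0$ and $\kappa_n'$ has a finite positive limit.** Use the wave of Case A with a nondegenerate $Q$, and fix $\tau$ and $t$ small. These choices do not depend on $D_0$. Now $\sigma\asymp\sqrt n$ and $n\ell=k=o(\sqrt n)$. With probability tending to one,
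$$0\le V_n\le Cqk\,\alpha g(\alpha)=O(\sqrt n).$$
So along a subsequence $V_n/\sqrt n$ converges in law to a bounded variable $V$, which is nondegenerate by (11).

With high probability the cells meeting $J$ lie in $J_n^+=[1/2-qh,1/2+2qh]$. These intervals shrink to $1/2$, and we thin the subsequence so that they are nested. Summing over this subsequence, let
$$D_*(x)=\sum_n2^{-n}\operatorname{dist}(x,J_n^+).$$
This function is Lipschitz, vanishes only at $1/2$, and is at most $2^{-n}$ on $J_n^+$. Replace $D_0$ by $D_0+\gamma D_*$, where $\gamma>0$ is arbitrarily small and avoids the countably many values for which the zero set has positive measure. The perturbed function remains in $\mathcal H$, and (7) remains valid. Now (5) applies to $S^0$, so $(S^0-\text{const})/\sqrt n\xrightarrow{\mathcal D}N(0,v)$ for some $v\le1$.

The two limits are independent. To see this, attach to both sides of $J_n^+$ an interval of length $u_n$, where $k^2/n\ll u_n\ll1$. The observations outside these three intervals determine the sum in (5) up to a constant and $o_P(\sqrt n)$.

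Given those observations, the count in $J_n^+$ is binomial with success probability $o(1)$ and mean $3qk+o_P(k)$. Since $qk\asymp k^2$, its total variation distance from Poisson$(3qk)$ is $o_P(1)$. Given also the points in $J_n^+$, the count in the left attached interval is Binomial$(n',1/2)$ with $n'/k^2\to\infty$ in probability, so it is asymptotically uniform modulo $k$. The points in $J_n^+$ and the number of points to its left modulo $k$ determine $V_n$ with high probability. Hence the conditional law of $V_n/\sqrt n$ is asymptotically nonrandom, which proves independence.

By (7), the compact set of laws of $V+\sqrt v\,N$, $0\le v\le1$, is attainable, where $N$ is standard normal and independent of $V$. These laws are nondegenerate. By Cramér's decomposition theorem none is normal, since $V$ is bounded and nondegenerate. □
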